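\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\renewcommand{\hat}{\widehat}

\title{Identifying U-Shaped Volatility in\\ Symmetric Overnight It\^o Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overnight GARCH-It\^o models let volatility react to the return accumulated
since the market close, although that return is seen only once, at the next
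open. We ask whether the reaction can be learned without a parametric form.
The standardized overnight return is modeled as a time-homogeneous martingale
diffusion $dV_t=\sigma(V_t)dB_t$, $V_0=0$, with $\sigma$ even and locally
bounded away from zero and infinity. We prove that if $\sigma$ is
nondecreasing in $|x|$, then the law of $V_T$ at any one time $T$ determines
$\sigma$ almost everywhere among all such even curves, monotone or not, with a
Lipschitz stability bound on compact intervals. No smoothness, smallness, or
partial knowledge of $\sigma$ is required. The proof rests on a new pointwise
comparison of transition densities. For curves that are also bounded below and
grow at most linearly, the minimax rate for estimating $\sigma$ in local $L^1$
loss from $n$ standardized close-to-open returns is $n^{-1/3}$.
\end{abstract}

\section{Introduction}\label{SEC-1}

A large share of the daily variation of a stock price accrues while its
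exchange is closed. During trading hours, high-frequency prices reveal the
volatility path. For the rest of the day there is a single observation, the
close-to-open return. \citet{HL05} combined its square with realized variance
to measure whole-day risk. \citet{KSW21}, building on \citet{KW16}, introduced
the overnight GARCH-It\^o (OGI) model, in which the price keeps diffusing
through the night and the instantaneous variance rises with the square of the
return accumulated since the close. They estimated the implied GARCH
parameters by weighted least squares.

The quadratic response is a continuous-time news impact curve in the sense of
\citet{EN93}. It governs the law of the overnight integrated volatility and of
the losses reached before the open. Yet it acts only while no prices are
recorded. This raises a question that comes before estimation: do
close-to-open returns contain the shape of this curve, or must the modeler
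supply it?

With the feedback term isolated, the question is whether the law of $V_T$
determines $\sigma$ in
\begin{equation}\label{eq-sde}
dV_t=\sigma(V_t)\,dB_t,\qquad V_0=0 .
\end{equation}
If the laws at all times were available, the formula of \citet{Dupire94} would
give $\sigma$. For an independent exponential time there is also an explicit
inverse \citep{CHO11}. For one fixed time, \citet{EHJT13} and \citet{Noble13}
proved existence theorems within generalized diffusions, without settling
uniqueness. Closely related is the inverse problem of option pricing at a
single maturity. There, uniqueness has been obtained when the coefficient is
already known on an interval, or under smallness conditions
\citep{BI97,BI99,Isakov14}. For general parabolic equations, one final state
need not determine a coefficient \citep{CK26}. Global results use solutions
with monotonicity in time \citep{Isakov91} or boundary inputs chosen by the
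experimenter \citep{LL26}. Neither is available in \eqref{eq-sde}: every night
starts from a point mass, and the density at a given level typically rises and
then falls.

In this paper, we answer the question for symmetric curves under the
qualitative content of the OGI specification, namely that a larger move does
not lower volatility. We work with even curves, locally bounded away from zero
and infinity, for which $V$ is a martingale. If the true curve is
nondecreasing in $|x|$, then it is the only such curve that produces the law
of $V_T$. The competing curve need not be monotone, neither curve need be
continuous, and the horizon is arbitrary. The inverse map is Lipschitz on
compact intervals. We are not aware of a published uniqueness theorem for
\eqref{eq-sde} at a fixed time that covers a nonparametric class without
smallness or partial knowledge of the coefficient. Under a lower bound and
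linear growth, we deduce that the curve can be estimated at the rate
$n^{-1/3}$, and we show that this rate is optimal. Asymmetric curves are not
covered.

The proof uses the idea of \citet{Isakov91} of splitting the difference of two
coefficients into its positive and negative parts. To replace his monotonicity
hypothesis, we pass from one curve to the other by splicing them at a moving
point. We then show that the response of the solution to moving this point is
nondecreasing in time, even though the transition density is not. This follows
from an inequality for complete Bernstein functions.

Section \ref{SEC-2} defines the model and states the identification and
comparison theorems. Section \ref{SEC-3} gives the estimator and the minimax
rate, and Section \ref{SEC-4} concludes. All proofs are in the Appendix.

\section{Overnight It\^o models with a news impact curve}\label{SEC-2}

Let $\cE$ be the set of even Borel functions $\sigma:\mathbb R\to(0,\infty)$
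that are bounded and bounded away from zero on compact sets and satisfy
\begin{equation}\label{eq-mart}
\int_1^\infty x\,\sigma(x)^{-2}\,dx=\infty .
\end{equation}
For $\sigma\in\cE$, equation \eqref{eq-sde} has a nonexplosive weak solution
that is unique in law and is a time change of Brownian motion
\citep[Section 5.5]{KS91}. Condition \eqref{eq-mart} is equivalent to $V$
being a martingale \citep{Kotani06}, and it holds under linear growth. Let
$\cU$ be the set of $\sigma\in\cE$ that are nondecreasing on $[0,\infty)$. We
call these curves U-shaped.

\begin{definition}\label{Def-1}
Suppose that the market is closed during $(d-T,d]$, $d=1,2,\ldots$, where
$0<T<1$. A log-price $X_t$, adapted to a filtration $(\cF_t)$, follows an
overnight It\^o model with news impact curve $\sigma\in\cE$ if
\[
X_{d-T+t}=X_{d-T}+s_d\,V^{(d)}_t,\qquad 0\le t\le T,
\]
where the scale $s_d>0$ is $\cF_{d-T}$-measurable, and $V^{(d)}$ solves
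\eqref{eq-sde} and is independent of $\cF_{d-T}$.
\end{definition}

The scale may follow any GARCH-type recursion, and the open-to-close dynamics
are unrestricted. To see the link with \citet{KSW21}, take zero drift,
$\omega_L=\alpha_L=\nu_L=0$, and $\gamma_L=1$ in their Definition 1. This
keeps the return feedback and removes the calendar-time and exogenous terms.
Their overnight process is then the one above, with $s_d$ the closing spot
volatility and $\sigma(x)^2=1+\beta_Lx^2/T$. The class $\cU$ also contains
absolute-value, power, saturating, and threshold responses. The OGI model
makes volatility continuous at the open, so that intraday data carry further
information on $\sigma$. We do not assume such a link.

For $\sigma\in\cE$, let $g_\sigma(t,\cdot)$ be the density of $|V_t|$, and let
$e_\sigma=E|V_T|$. We measure the difference between two return distributions
by
\[
D(\sigma_1,\sigma_2)=\int_0^\infty|g_{\sigma_1}(T,x)-g_{\sigma_2}(T,x)|\,dx
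+|e_{\sigma_1}-e_{\sigma_2}| .
\]
The following theorem is the main result. It holds for every $T>0$.

\begin{theorem}\label{Thm-1}
Let $\sigma_1\in\cU$ and $\sigma_2\in\cE$.
\begin{enumerate}
\item[(a)] If $V_T$ has the same law under $\sigma_1$ and $\sigma_2$, then
$\sigma_1=\sigma_2$ almost everywhere.
\item[(b)] Let $R>0$, and suppose that $0<a\le\sigma_1,\sigma_2\le A$ on
$[0,R+2]$. Then
\[
\int_0^R|\sigma_1(x)-\sigma_2(x)|\,dx\le C\,D(\sigma_1,\sigma_2),
\]
where $C$ depends only on $T$, $R$, $a$, and $A$.
\end{enumerate}
\end{theorem}

Theorem \ref{Thm-1}(b) shows that no derivatives are lost in passing from the
return density to the curve. The constant does not depend on either curve
outside $[-R-2,R+2]$. Part (a) also identifies the quantities that are never
observed.

\begin{corollary}\label{Cor-1}
If $\sigma\in\cU$, then within $\cE$ the law of $V_T$ determines the law of
the path $(V_t)_{t\le T}$. In particular, it determines the conditional laws,
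given $V_T$, of the integrated volatility $\int_0^T\sigma(V_t)^2dt$ and of the
overnight minimum $\min_{t\le T}V_t$.
\end{corollary}

\begin{remark}\label{Rem-random}
Theorem \ref{Thm-1} remains true if $T$ is random, provided that it is
independent of $V$, has the same law under both curves, and takes values in an
interval $[T_0,T_1]\subset(0,\infty)$. The constant then depends on $T_0$ and
$T_1$. This covers a pooled sample of weeknights, weekends, and holidays.
\end{remark}

The mechanism behind Theorem \ref{Thm-1} is a comparison principle. For
$x\ge0$, put
\begin{equation}\label{eq-up}
p_\sigma(t,x)=\tfrac12\sigma(x)^2g_\sigma(t,x),\qquad
u_\sigma(t,x)=E(|V_t|-x)^+=\int_0^tp_\sigma(r,x)\,dr .
\end{equation}
The last equality follows from Tanaka's formula and the occupation formula. We
always take the continuous version of $p_\sigma$.

\begin{theorem}\label{Thm-2}
Let $\sigma_1,\sigma_2\in\cE$ satisfy $\sigma_1\le\sigma_2$, and suppose that
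at least one of them belongs to $\cU$. Then
\[
p_{\sigma_1}(t,x)\le p_{\sigma_2}(t,x)\qquad\text{for all }t>0,\ x\ge0 .
\]
\end{theorem}

The classical comparison theorem says that higher volatility raises option
prices, that is, $u_{\sigma_1}\le u_{\sigma_2}$ \citep{Hajek85,Hobson98}.
Theorem \ref{Thm-2} shows that, in the present class, the price difference is
also nondecreasing in maturity. It is analogous to the partial domain
monotonicity of Neumann heat kernels \citep{Chavel86,Kendall89}, with the
speed measure in the role of the domain.

\section{Estimation procedure}\label{SEC-3}

\subsection{A model setup}

We observe the closing and opening prices for $n$ nights. The scale $s_d$ may
have to be estimated from the data available at the close, and we denote its
estimator by $\hat s_d$. For $0<a<A$, define
\[
\cE(a,A)=\{\sigma\in\cE:\ a\le\sigma(x)\le A(1+|x|)\text{ for all }x\},
\qquad \cU(a,A)=\cU\cap\cE(a,A).
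\]

\begin{assumption}\label{Ass-1}~
\begin{enumerate}
\item[(1)] The log-price follows Definition \ref{Def-1} with
$\sigma\in\cU(a,A)$, where $a$ and $A$ are known.
\item[(2)] Each $\hat s_d$ is positive and $\cF_{d-T}$-measurable, and
$E(s_d/\hat s_d-1)^2\le\delta^2$ for some $\delta\in[0,1]$.
\end{enumerate}
\end{assumption}

\subsection{News impact curve estimation}

Let $W_d=|X_d-X_{d-T}|/\hat s_d$ and $\bar W=n^{-1}\sum_{d=1}^nW_d$. Let
$\hat g$ be the histogram density of $W_1,\ldots,W_n$ with bins
$[jh,(j+1)h)$, $j\ge0$, where $h=n^{-1/3}$. Define the criterion
\[
Q_n(\sigma)=\int_0^\infty|g_\sigma(T,x)-\hat g(x)|\,dx+|e_\sigma-\bar W| .
\]
We take $\hat\sigma\in\cE(a,A)$ such that
$Q_n(\hat\sigma)<\inf_{\cE(a,A)}Q_n+1/n$. To make the choice measurable, we
use the first such curve in a fixed sequence that is dense in $\cE(a,A)$ for
the separable pseudometric $D$. By Theorem \ref{Thm-1}, the search does not
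have to impose monotonicity. The following theorem gives the convergence rate
and shows that it cannot be improved in $n$.

\begin{theorem}\label{Thm-3}
Fix $R>0$. There are positive constants $c$ and $C$, depending only on $T$,
$R$, $a$, and $A$, with the following properties.
\begin{enumerate}
\item[(a)] Under Assumption \ref{Ass-1},
\[
E\int_0^R|\hat\sigma(x)-\sigma(x)|\,dx\le C\,(n^{-1/3}+\delta).
\]
\item[(b)] Every estimator $\tilde\sigma$ based on the standardized returns
$V_T^{(1)},\ldots,V_T^{(n)}$ satisfies
\[
\sup_{\sigma\in\cU(a,A)}E\int_0^R|\tilde\sigma(x)-\sigma(x)|\,dx
\ge c\,n^{-1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The term $n^{-1/3}$ is the usual rate for a monotone density observed
directly. If the scale is estimated from $M$ intraday prices with
$\delta=O(M^{-1/4})$, the bound becomes $n^{-1/3}+M^{-1/4}$. This is the
nonparametric counterpart of the rate $n^{-1/2}+M^{-1/4}$ in \citet{KSW21}.
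\end{remark}

\section{Conclusion}\label{SEC-4}

For a symmetric time-homogeneous martingale diffusion, the parametric form of
the overnight feedback is not needed for identification. If larger moves do
not lower volatility, the distribution of the standardized close-to-open
return determines the whole curve among symmetric curves, for any length of
the closure. It therefore determines the law of the unobserved integrated
volatility. Under a lower bound and linear growth, the curve can be estimated
at the minimax rate $n^{-1/3}$.

The main restriction is symmetry, which excludes a leverage effect. Our method
does not extend to that case as it stands. If $\sigma$ equals a constant
$\sigma_\pm$ on each half-line, the whole-line analogue of the function
$\lambda G(y,y)G(y,0)$ in Proposition \ref{Prop-key} is, for $y>0$,
proportional to
\[
e^{-q}-\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\,e^{-3q},
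\qquad q=\frac{y\sqrt{2\lambda}}{\sigma_+}.
\]
This is not completely monotone when $\sigma_+>2\sigma_-$. We leave
asymmetric U-shaped curves, and the calendar-time terms of the full OGI model,
for future study.

\appendix
\section{Proofs}

\subsection{Preliminaries}

\paragraph{Diffusions.}
We use the following standard facts \citep[Chapter 4]{IM65}. For
$\sigma\in\cE$, put $m=2/\sigma^2$. The process $|V|$ is the diffusion on
$[0,\infty)$ with generator $m^{-1}d^2/dx^2$, reflected at $0$. With respect
to $m(y)dy$ it has a symmetric, jointly continuous transition density
$p(t,x,y)$, and $p(t,0,x)=p_\sigma(t,x)$. For $\lambda>0$, let $\phi$ and
$\psi$ be the solutions of $v''=\lambda mv$ such that
\[
\phi(0)=1,\quad\phi'(0)=0,\qquad
\psi>0\text{ is nonincreasing},\quad\psi'(0)=-1 .
\]
Then $\phi(\infty)=\infty$, $\psi'(\infty)=0$, $\phi'\psi-\phi\psi'=1$, and
\[
G(x,y):=\int_0^\infty e^{-\lambda t}p(t,x,y)\,dt=\phi(x\wedge y)\psi(x\vee y),
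\qquad \frac{G(x,y)}{G(y,y)}=E_xe^{-\lambda\tau_y},
\]
where $\tau_y$ is the hitting time of $y$. We suppress the argument $\lambda$.

The function $p(t,0,0)$ is nonincreasing in $t$ by the spectral theorem. The
function $p(t,0,x)=p(t,x,0)$ is nonincreasing in $x$, because
$P_x(|V_t|\le\varepsilon)$ is nonincreasing in $x$ by coupling. Also,
$1=\lambda\int_0^\infty m\psi\ge\lambda\psi(1)\int_0^1m$ and $|\psi'|\le1$.
Hence
\begin{equation}\label{eq-bounds}
\psi(0)\le1+\Big(\lambda\int_0^1m\Big)^{-1},\qquad
p_\sigma(t,x)\le\frac{u_\sigma(t,0)}t\le\frac{e^t}{t}\,\psi(0)\big|_{\lambda=1}.
\end{equation}

\paragraph{Bernstein functions.}
The next facts are in \citet[Chapters 1, 3, 5--7, and 15]{SSV12}. A function
on $(0,\infty)$ is completely monotone (CM) if and only if it is the Laplace
transform of a measure on $[0,\infty)$. The CM functions are closed under
products, mixtures, and finite pointwise limits. If $F>0$ and $F'/F$ is CM,
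then $1/F$ is CM.

A Bernstein function is a nonnegative function with CM derivative. For such
$F$, there are subprobability measures $\pi_r$ on $[0,\infty)$ with
$e^{-rF(\lambda)}=\int e^{-\lambda t}\pi_r(dt)$, $r>0$. The complete Bernstein
functions form a convex cone of Bernstein functions that contains
$\lambda/(\lambda+\xi)$ for $\xi>0$. If $k\neq0$ is complete Bernstein, so is
$\lambda/k$. Finally, by Krein's theory of strings, $-\psi'(y)/\psi(y)$ is
complete Bernstein in $\lambda$. It is the reciprocal of the Green function at
$(y,y)$ of the diffusion on $[y,\infty)$ reflected at $y$.

For a nonzero Bernstein function $F$, the identity
$F'/F=\int_0^\infty F'e^{-rF}dr$ shows that $F'/F$ is the Laplace transform of
the nonnegative measure
\begin{equation}\label{eq-Z}
Z[F](dt)=t\int_0^\infty\pi_r(dt)\,\frac{dr}r .
\end{equation}
For a finite product or quotient $F$ of nonzero Bernstein functions, let
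$Z[F]$ be the signed measure with Laplace transform $F'/F$. We identify a
function of $t$ with the measure having that density. Thus
\[
Z[F_1F_2]=Z[F_1]+Z[F_2],\qquad Z[\lambda+\xi]=e^{-\xi t}\quad(\xi\ge0),
\]
and $Z[F]\ge0$ implies that $1/F$ is CM.

\subsection{A complete monotonicity property of Green functions}

\begin{lemma}\label{Lem-pole}
Let $k\ne0$ be a complete Bernstein function, $c\ge0$, and $\xi>0$. Then
\[
Z\Big[k+\frac{c\lambda}{\lambda+\xi}\Big]\ge(1-e^{-\xi t})\,Z[k].
\]
\end{lemma}

\begin{proof}
Put $F=\lambda+c\lambda/k=\lambda(k+c)/k$. This is $\lambda$ plus a Bernstein
function, so its measure $\pi_r$ is carried by $\{t\ge r\}$. The measures
belonging to $\xi+F$ are $e^{-\xi r}\pi_r$. Therefore \eqref{eq-Z} gives
\[
Z[\xi+F]\ge e^{-\xi t}Z[F]=e^{-\xi t}\big(1+Z[k+c]-Z[k]\big)
\ge e^{-\xi t}\big(1-Z[k]\big).
\]
Since $k+c\lambda/(\lambda+\xi)=k(\xi+F)/(\lambda+\xi)$, the left side of the
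claim equals $Z[k]+Z[\xi+F]-e^{-\xi t}$. The result follows.
\end{proof}

In the proofs of Theorems \ref{Thm-1} and \ref{Thm-2}, the shape restriction
enters only through the next lemma.

\begin{lemma}\label{Lem-half}
Suppose that $m$ is nonincreasing on $(y,\infty)$, and let
$k=-\psi'(y)/\psi(y)$. Then $Z[k]\ge1/2$.
\end{lemma}

\begin{proof}
From $(\psi'^2)'=\lambda m(\psi^2)'$ and $\psi'(\infty)=0$, we have
$\psi'(y)^2=-\lambda\int_y^\infty m\,(\psi^2)'$. For $0<r<m(y+)$, put
$z_r=\sup\{z>y:m(z)>r\}\in(y,\infty]$. Writing
$m(z)=\int_0^{m(y+)}\1\{m(z)>r\}dr$, we obtain
\[
\frac{k^2}\lambda=\int_0^{m(y+)}
\Big\{1-\frac{\psi(z_r)^2}{\psi(y)^2}\Big\}dr .
\]
For $z>y$, the ratio $\psi(z)/\psi(y)=E_ze^{-\lambda\tau_y}$ is CM and at most
one. The same holds for its limit as $z\to\infty$. Hence the integrand, and so
$k^2/\lambda$, is a Bernstein function. This gives $2Z[k]-1\ge0$.
\end{proof}

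\begin{proposition}\label{Prop-key}
Let $\sigma\in\cE$ and $y>0$, and suppose that $m=2/\sigma^2$ is nonincreasing
on $(y,\infty)$. Let $x>0$, $\underline m=\inf_{[0,x]}m$, and
$b\ge10\pi^2/(\underline m\,x^2)$. Then
\[
\lambda(\lambda+b)\,G(x,y)\,G(y,0)
\]
is CM. In particular, $\lambda G(x,y)G(y,0)$ is CM.
\end{proposition}

No monotonicity is assumed on $[0,y]$. The factorizations of hitting-time
transforms used in the proof are classical; see \citet{Yamazato90}.

\begin{proof}
Note first that if $(\lambda+b')F$ is CM for some $b'\ge0$, then $F$ is CM,
and so is $(\lambda+b)F$ for every $b\ge b'$.

\emph{Step 1: the diagonal.}
Let $H$ be the operator $-m^{-1}d^2/dx^2$ in $L^2([0,y],m\,dx)$, with a
Neumann condition at $0$ and a Dirichlet condition at $y$. Denote its
eigenvalues by $0<\xi_1<\xi_2<\cdots$ and its orthonormal eigenfunctions by
$v_j$. As a function of $\lambda$, $\phi(y)$ is entire of order $1/2$, equals
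one at zero, and has simple zeros exactly at the points $-\xi_j$. Thus
\[
\phi(y)=\prod_{j\ge1}(1+\lambda/\xi_j).
\]
The function $v=\phi/\phi(y)$ satisfies $(\lambda+H)(1-v)=\lambda$. Hence
\[
\ell:=\frac{\phi'(y)}{\phi(y)}=\lambda\int_0^yvm
=\sum_{j\ge1}\frac{c_j\lambda}{\lambda+\xi_j},
\qquad c_j=\xi_j\Big(\int_0^yv_jm\Big)^2 .
\]
With $k$ as in Lemma \ref{Lem-half}, the Wronskian identity gives
$G(y,y)=1/(k+\ell)$, and $G(y,0)=G(y,y)/\phi(y)$. For $N\ge2$, put
\[
k_N=k+\sum_{j\le N}\frac{c_j\lambda}{\lambda+\xi_j},\qquad
F_N=\frac{k_N^2}\lambda\prod_{j\le N}(1+\lambda/\xi_j).
\]
Then $1/F_N\to\lambda G(y,y)G(y,0)$ pointwise. Write $q_j=e^{-\xi_jt}$. Lemma
\ref{Lem-half} and $N$ applications of Lemma \ref{Lem-pole} give
$2Z[k_N]\ge\prod_{j\le N}(1-q_j)$. Consequently,
\[
Z[F_N]\ge\prod_{j\le N}(1-q_j)+\sum_{j\le N}q_j-1\ge q_1q_2
=Z[\lambda+\xi_1+\xi_2].
\]
For the second inequality, observe that the middle expression is nondecreasing
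in each $q_j\in[0,1]$, and set $q_j=0$ for $j\ge3$. It follows that
$(\lambda+\xi_1+\xi_2)/F_N$ is CM. Letting $N\to\infty$, we conclude that
\begin{equation}\label{eq-diag}
\lambda(\lambda+\xi_1+\xi_2)\,G(y,y)\,G(y,0)\quad\text{is CM}.
\end{equation}

\emph{Step 2: the case $y\ge x/2$.}
By the min--max principle, with test functions supported in $[0,x/2]$, we have
$\xi_j\le(2j-1)^2\pi^2/(\underline m\,x^2)$. Thus $\xi_1+\xi_2\le b$. The claim
follows on multiplying \eqref{eq-diag} by the CM function $G(x,y)/G(y,y)$.

\emph{Step 3: the case $y<x/2$.}
Let $\chi$ solve $\chi''=\lambda m\chi$ with $\chi(y)=0$ and $\chi'(y)=1$. As
in Step 1, $\chi(x)=(x-y)\prod_j(1+\lambda/\zeta_j)$, where the $\zeta_j$ are
the Dirichlet eigenvalues on $[y,x]$. The smallest satisfies
$\zeta_1\le4\pi^2/(\underline m\,x^2)\le b$. The function
$\chi(x)\psi(x)/\psi(y)$ is the Green function at $(x,x)$ of the diffusion
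killed at $y$, so it is CM. Multiplying it by the CM function
$(\lambda+\zeta_1)/\chi(x)$ shows that
\[
(\lambda+\zeta_1)\frac{\psi(x)}{\psi(y)}
=(\lambda+\zeta_1)\frac{G(x,y)}{G(y,y)}
\]
is CM. We multiply this by $\lambda G(y,y)G(y,0)$, which is CM by
\eqref{eq-diag}.
\end{proof}

\subsection{Splicing two curves, and proof of Theorem \ref{Thm-2}}

Let $\sigma_1\in\cU$ and $\sigma_2\in\cE$. Put $m_i=2/\sigma_i^2$ and
$f=m_2-m_1$. For $y\ge0$, define
\[
m^y=m_2\1_{[0,y)}+m_1\1_{[y,\infty)} .
\]
The corresponding even curve $\sigma^y$ belongs to $\cE$. We mark its objects
by the superscript $y$, and those of $\sigma_i$ by the subscript $i$. Since
$m^y$ is nonincreasing on $(y,\infty)$, Proposition \ref{Prop-key} applies to
\[
\hat K(x,y)=G^y(x,y)\,G^y(y,0),\qquad x,y>0 .
\]

For $y<y'$, the function $v=\psi^y-\psi^{y'}$ is bounded, has $v'(0)=0$, and
solves $-v''+\lambda m^yv=\lambda f\1_{[y,y')}\psi^{y'}$. Because $\phi^y$ is
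unbounded, these properties determine $v$, and
\[
\psi^y(x)-\psi^{y'}(x)=\lambda\int_y^{y'}G^y(x,z)f(z)\psi^{y'}(z)\,dz .
\]
Together with \eqref{eq-bounds}, this shows that $\psi^y$ depends continuously
on $y$, locally uniformly in $x$. The same is true of $\phi^y$, which solves
an initial value problem. Summing over a partition of $[0,Y]$ and refining it,
we obtain
\begin{equation}\label{eq-splice}
\psi_1(x)-\psi^Y(x)=\int_0^Yf(y)\,\lambda\hat K(x,y)\,dy .
\end{equation}

On $[0,Y]$ we have $\psi^Y-\psi_2=c_Y\phi_2$ for a constant $c_Y$. Since
$\psi^Y$ and $\psi_2$ are positive and nonincreasing,
$|c_Y|\phi_2(Y)\le\psi_2(0)+|c_Y|$. Hence $c_Y\to0$, that is,
\begin{equation}\label{eq-limit}
\psi^Y(x)\to\psi_2(x)\qquad\text{as }Y\to\infty,\text{ for all }x\ge0,\ \lambda>0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm-2}}]
Relabel the curves so that $\sigma_1\in\cU$. Then $f$ has a constant sign.
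Suppose that $f\ge0$, that is, $\sigma_1\ge\sigma_2$. By \eqref{eq-splice},
\eqref{eq-limit}, and Proposition \ref{Prop-key}, $\psi_1(x)-\psi_2(x)$ is CM
for $x>0$. It is the Laplace transform of the continuous function
$p_1(\cdot,x)-p_2(\cdot,x)$, which is therefore nonnegative. The case $x=0$
follows by continuity. If $f\le0$, all signs are reversed.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-1}}

Part (a) follows from part (b), because $R$ is arbitrary. We prove (b) in the
notation of the previous subsection. The constants $C$, $c_1$, and $c_2$ depend
only on $T$, $R$, $a$, and $A$. Fix $Y>R$.

\emph{Step 1: monotonicity in time.}
Let $x>0$ and $0<y\le Y$. For $b$ as in Proposition \ref{Prop-key},
$\lambda(\lambda+b)\hat K(x,y)$ is the Laplace transform of a measure $\nu$.
Hence $\hat K(x,y)$ is the Laplace transform of
\[
K(t;x,y)=\frac1b\int_{[0,t]}\big(1-e^{-b(t-r)}\big)\,\nu(dr).
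\]
This function is nonnegative, and it is continuous and nondecreasing in $t$.
It is jointly measurable by Laplace inversion. Since $1-e^{-bt}$ is
log-concave,
\begin{equation}\label{eq-ratio}
t\mapsto K(t;x,y)/(1-e^{-bt})\quad\text{is nondecreasing}.
\end{equation}
For $x\in[1,2]$ we may take $b=5\pi^2A^2$, and we fix this value from now on.
Monotonicity also gives
$K(t;x,y)\le e^t\hat K(x,y)|_{\lambda=1}\le e^t\hat K(y,y)|_{\lambda=1}$.
By \eqref{eq-bounds}, for each $t$ this is bounded over $x>0$ and $0<y\le Y$.

\emph{Step 2: two inequalities for $K$.}
Let $\varphi\ge0$ be an even smooth function with compact support. Integrals
in $x$ are over $(0,\infty)$ unless indicated. The equation for the Green
function gives
\[
\lambda\int\varphi\,m^y\hat K(\cdot,y)\,dx
=\int\varphi''\hat K(\cdot,y)\,dx+\varphi(y)\psi^y(y).
\]
Dividing by $\lambda$ and inverting, we obtain for all $t>0$
\begin{equation}\label{eq-weak}
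\int\varphi\,m^yK(t;\cdot,y)\,dx
=\int_0^t\Big\{\int\varphi''K(r;\cdot,y)\,dx+\varphi(y)p^y(r,y)\Big\}dr .
\end{equation}
The expression in braces is continuous in $r>0$. We take the right derivative
at $t=T$. On the left side, we use \eqref{eq-ratio} for $x\in[1,2]$ and
monotonicity for the other $x$. This yields
\begin{equation}\label{eq-convex}
\int\varphi''K(T;\cdot,y)\,dx+\varphi(y)p^y(T,y)
\ge c_1\int_1^2\varphi\,K(T;\cdot,y)\,dx,
\qquad c_1=\frac{2b}{A^2(e^{bT}-1)} .
\end{equation}

Next, choose $\varphi$ equal to one on $[-R,R]$ and supported in $[-R-1,R+1]$.
For $y\le R$, \eqref{eq-weak} and monotonicity give
$u^y(T,y)\le C\int_0^{R+1}K(T;x,y)dx$. Under $\sigma^y$, the process
$(|V_t|-y)^+$ is a submartingale, and $\sigma^y\ge a$ on $[0,R+1]$. Optional
stopping and a time change therefore give
\[
u^y(T,y)\ge P(\tau_{R+1}\le T)\ge P\Big(\max_{r\le a^2T}|B_r|\ge R+1\Big).
\]
Hence
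\begin{equation}\label{eq-lower}
\int_0^{R+1}K(T;x,y)\,dx\ge c_2>0\qquad\text{for }0<y\le R .
\end{equation}

\emph{Step 3: the positive and negative parts.}
Let $f_+$ and $f_-$ be the positive and negative parts of $f\1_{[0,Y]}$, and
put
\[
w_\pm(x)=\int_0^Yf_\pm(y)K(T;x,y)\,dy,\qquad
\Delta(x)=u_1(T,x)-u^Y(T,x),\qquad \varepsilon=D(\sigma_1,\sigma^Y).
\]
The functions $w_\pm$ are nonnegative and bounded. Dividing \eqref{eq-splice}
by $\lambda$ and inverting gives $w_+-w_-=\Delta$. By \eqref{eq-up},
\begin{equation}\label{eq-Delta}
|\Delta(0)|\le\varepsilon,\qquad\Delta'(0)=0,\qquad
\Delta''=g_1(T,\cdot)-g^Y(T,\cdot),\qquad\int|\Delta''|\,dx\le\varepsilon .
\end{equation}
Write $\rho(y)=p^y(T,y)$, which is bounded by \eqref{eq-bounds}. Extend all
functions evenly to $\mathbb R$, and let $I=\{x:1\le|x|\le2\}$. Integrating
\eqref{eq-convex} against $f_\pm(y)dy$ gives, in the sense of distributions on
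$\mathbb R$,
\[
w_\pm''\ge c_1\1_Iw_\pm-f_\pm\rho .
\]
Thus $w_\pm''$ are locally finite signed measures, and the inequalities may be
restricted to Borel sets. On $\{f_+=0\}$ we have $w_+''\ge c_1\1_Iw_+$. On the
complement, $f_-=0$, and so $w_-''\ge c_1\1_Iw_-$. Since
$w_+''-w_-''=\Delta''$, both $w=w_+$ and $w=w_-$ satisfy
\begin{equation}\label{eq-main}
w''\ge c_1\1_I\min(w_+,w_-)-|\Delta''|\qquad\text{on }\mathbb R .
\end{equation}

After a change on a null set, $w$ is locally Lipschitz and has a right
derivative $w'$. By evenness and \eqref{eq-main}, $w'(0)\ge0$. Since $w$ is
bounded, $\liminf_{x\to\infty}w'(x)\le0$. We integrate \eqref{eq-main} over
$(0,x]$, $(x,x']$, and $(0,x']$, and let $x'\to\infty$ along a sequence
realizing this lower limit. The result is
\[
|w_\pm'|\le\varepsilon,\qquad c_1\int_1^2\min(w_+,w_-)\,dx\le\varepsilon .
\]
By \eqref{eq-Delta}, $|w_+-w_-|\le3\varepsilon$ on $[1,2]$. Hence
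$\int_1^2w_\pm\,dx\le(3+1/c_1)\varepsilon$, and the derivative bound gives
$\int_0^{R+1}w_\pm\,dx\le C\varepsilon$. With \eqref{eq-lower}, we arrive at
\begin{equation}\label{eq-final}
c_2\int_0^R|f(y)|\,dy\le\int_0^{R+1}(w_++w_-)\,dx\le C\,D(\sigma_1,\sigma^Y).
\end{equation}

\emph{Step 4: letting $Y\to\infty$.}
Construct the diffusions for $\sigma^Y$ and $\sigma_2$ as time changes of one
Brownian motion. They agree until they leave $(-Y,Y)$, so
$\int|g^Y(T,\cdot)-g_2(T,\cdot)|\,dx\to0$. By \eqref{eq-limit} at $x=0$ and
the continuity theorem for Laplace transforms, $u^Y(T,0)\to u_2(T,0)$. This
says that $e_{\sigma^Y}\to e_{\sigma_2}$. Therefore
$D(\sigma_1,\sigma^Y)\to D(\sigma_1,\sigma_2)$. The constants in
\eqref{eq-final} do not depend on $Y$, and $|\sigma_1-\sigma_2|\le A^3|f|/4$
on $[0,R]$. This proves (b). \qed

\medskip
For Remark \ref{Rem-random}, note that \eqref{eq-convex}, \eqref{eq-lower},
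and the bounds on $K$, $\rho$, and $u^Y(T,0)$ hold uniformly for
$T\in[T_0,T_1]$. We average them over the law of $T$ and repeat Steps 3 and 4.
Corollary \ref{Cor-1} follows from part (a). Indeed, curves that agree almost
everywhere define the same time change of Brownian motion, and the integrated
volatility is the quadratic variation of the path.

\subsection{Proof of Theorem \ref{Thm-3}}

\emph{Part (a).}
Write $g=g_\sigma(T,\cdot)$. Linear growth and Gronwall's inequality give
$EV_T^2\le C$. The density $g=m\,p_\sigma(T,\cdot)$ is a product of
nonnegative nonincreasing functions. By \eqref{eq-bounds},
$g(0)\le2e_\sigma/(a^2T)\le C$.

Let $r_d=s_d/\hat s_d$, so that $W_d=r_d|V_T^{(d)}|$ and $Er_d^2\le4$. Given
$\cF_{d-T}$, the variable $W_d$ has density $g_d(x)=g(x/r_d)/r_d$. By
monotonicity, $g_d\ge g/r_d$ if $r_d\ge1$, and $g\ge r_dg_d$ if $r_d\le1$. In
both cases, $\|g_d-g\|_1\le2|r_d-1|$. Let $\bar g=n^{-1}\sum_dg_d$, and let
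$\Pi$ denote averaging over the histogram bins. Then
\[
\|\hat g-g\|_1\le\|\hat g-\Pi\bar g\|_1+\|\bar g-g\|_1+\|\Pi g-g\|_1 .
\]
The second term has expectation at most $2\delta$, and the third is at most
$hg(0)$. For the first, put $\pi_j=n^{-1}\sum_dP(jh\le W_d<(j+1)h)$. The
conditionally centered bin indicators are martingale differences. Thus, by the
Cauchy--Schwarz inequality,
\[
E\|\hat g-\Pi\bar g\|_1\le\sum_j\sqrt{\frac{\pi_j}n}
\le\frac1{\sqrt n}\Big\{\sum_j(1+jh)^2\pi_j\Big\}^{1/2}
\Big\{\sum_j(1+jh)^{-2}\Big\}^{1/2}\le\frac C{\sqrt{nh}} .
\]
Similarly,
\[
\bar W-e_\sigma=\frac1n\sum_dr_d\big(|V_T^{(d)}|-e_\sigma\big)
+\frac{e_\sigma}n\sum_d(r_d-1)
\]
has mean absolute value at most $C(n^{-1/2}+\delta)$. Hence
$EQ_n(\sigma)\le C(n^{-1/3}+\delta)$. Finally,
$D(\sigma,\hat\sigma)\le2Q_n(\sigma)+1/n$, and Theorem \ref{Thm-1}(b) applies
with upper bound $A(R+3)$.

\emph{Part (b).}
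By symmetry, the absolute returns are sufficient. Fix a smooth
$\sigma_0\in\cU$ that takes values in $(a,A)$, is constant for $|x|\ge R$, and
has $\sigma_0'\ge c_0>0$ on $[R/3,2R/3]$. Fix a nonzero smooth function $\eta$
supported in $(0,1)$ with $|\eta'|\le c_0$. For an integer $N$, now put
$h=R/(3N)$, and define
\[
\sigma_\omega(x)=\sigma_0(x)+h\sum_{j=0}^{N-1}\omega_j\,
\eta\Big(\frac{|x|-R/3}h-j\Big),\qquad\omega\in\{0,1\}^N .
\]
For large $N$, these curves belong to $\cU(a,A)$. They satisfy
$\gamma^{-1}\sigma_0^2\le\sigma_\omega^2\le\gamma\sigma_0^2$ with
$\gamma=1+Ch\le2$. By the Varshamov--Gilbert bound
\citep[Lemma 2.9]{Tsybakov09}, there is a set $\Omega$ of at least $2^{N/8}$
indices with mutual Hamming distances at least $N/8$. The corresponding curves
are separated by at least $ch$ in $L^1[0,R]$.

Write $g_0=g_{\sigma_0}$ and $g_\omega=g_{\sigma_\omega}(T,\cdot)$.
Multiplying $\sigma_0^2$ by a constant $\kappa$ changes $p_{\sigma_0}(T,x)$ to
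$\kappa\,p_{\sigma_0}(\kappa T,x)$. Theorem \ref{Thm-2} therefore places all
the densities in one bracket:
\[
g_L:=\gamma^{-2}g_0(T/\gamma,\cdot)\le g_\omega
\le\gamma^2g_0(\gamma T,\cdot)=:g_U .
\]
The coefficient $\sigma_0$ is uniformly positive and has bounded derivatives
of all orders. The classical estimates for fundamental solutions
\citep[Chapter 9]{Friedman64} then give
$|\partial_t^jg_0(t,x)|\le Ce^{-cx^2}$ for $j\le2$ and $t\in[T/4,4T]$. By
Taylor's formula, a nonnegative $C^2$ function $v$ on $[T/4,4T]$ satisfies
$v'^2\le Cv\,(\|v\|_\infty+\|v''\|_\infty)$ on $[T/2,2T]$. Hence
$|\partial_t\sqrt{g_0}|^2\le Ce^{-cx^2}$ on that interval, and
$\int(\sqrt{g_U}-\sqrt{g_L})^2dx\le Ch^2$. With the probability density
$g_*=\gamma^{-2}g_U$, we obtain
\[
\mathrm{KL}(g_\omega\,\|\,g_*)\le\int\frac{(g_\omega-g_*)^2}{g_*}\,dx
\le8\gamma^2\int(\sqrt{g_U}-\sqrt{g_L})^2dx+2(\gamma^2-1)^2\le Ch^2 .
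\]
Thus the mutual information between a uniform element of $\Omega$ and the
sample is at most $Cnh^2$. Take $N=\lceil C'n^{1/3}\rceil$, with $C'$ so large
that $Cnh^2+\log2\le\frac12\log|\Omega|$. By Fano's inequality, every rule
misidentifies $\omega$ with average probability at least $1/2$. Selecting the
curve nearest to $\tilde\sigma$ shows that the maximal risk of $\tilde\sigma$
is at least $ch/4$, which is of order $n^{-1/3}$. \qed

\end{document}
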